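# CONSTRAINED DISCOUNTED DYNAMIC PROGRAMMING WITH LIMITED RANDOMIZATION: A DICHOTOMY FOR FINITE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Markov decision processes with finite state and action sets, a fixed initial state, and $M$ constraints on expected total discounted rewards. The controller may use the whole history, but may randomize at most $m$ times on any trajectory. For $m\ge M$ this restriction costs nothing, by a theorem of Feinberg and Shwartz. For $m=0$ the performance set can be a Cantor set, and the problem contains the target discounted-sum problem, whose decidability is open.

We give a condition that is necessary and sufficient for the performance set to be a finite union of polytopes for all discount factors, all rewards, and all $m$. It involves only the initial state and the pattern of positive transition probabilities. It holds, in particular, if every stationary policy defines an irreducible chain and no cycle is deterministic.

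Under this condition, a policy that respects the limit on randomization up to a computable epoch is equivalent to one that respects it forever. For rational data this gives finite algorithms for the exact optimal value and for the least number of randomizations that optimality requires. It also gives a computable optimal policy.

The nonrandomized problem is NP-complete for models with at least two states and positive transition probabilities, when the reciprocal of the least discounted transition probability is given in unary.

*Key words:* Markov decision processes, constraints, nonrandomized policies, performance set, decidability.

## 1. Introduction.

We consider a discounted Markov decision process (MDP) with finitely many states and actions. One criterion is maximized subject to $M$ inequality constraints on other criteria with the same discount factor. Randomization may be needed for optimality (Frid 1972). When it is unrestricted, the performance set is a polytope and the problem is a linear program (Kallenberg 1983, Altman 1999).

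Feinberg and Shwartz (1996) measured a policy by the number of times it randomizes along a trajectory. Their Theorem 2.1(ii) implies that a feasible problem has an optimal policy for which this number is at most $M$. Two questions remain. What is the best performance when only $m<M$ randomizations are allowed? How many randomizations does a given problem need?

Earlier work concentrates on $m=0$. Henig (1983), Chen and Blankenship (2004), and Chen and Feinberg (2007) developed dynamic programming over nonrandomized policies. The resulting iterations do not terminate in general. McMahan (2024) gave approximation schemes. The problem over stationary policies is NP-hard (Feinberg 2000), and Delgrange et al. (2020) treated policies with a prescribed memory bound. For unrestricted memory, Chatterjee, Forejt and Wojtczak (2013) gave an exact algorithm when transitions are deterministic and discount factors are reciprocals of integers. Main and Randour (2025) studied a different limit on randomization, the number of policies in an initial lottery.

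The obstacle to an exact theory appears already with one state. There the nonrandomized performance set may be a Cantor set. Deciding membership in it is the target discounted-sum problem of Boker, Henzinger and Otop (2015), which remains open (Bertrand et al. 2026).

The obstacle is known to disappear in two situations: atomless models (Feinberg and Piunovskiy 2019), and one-state models with a discount factor close to one (Sorin 1986, Fudenberg and Maskin 1991). In both, the nonrandomized performance set is convex, so randomization is of no use.

We show that a finite description exists in a large class of models where randomization is useful and the performance set is not convex. We define *thin* initial states in terms of the transition graph. If the initial state is not thin, the performance set is a finite union of polytopes for every $m$ and every discount factor. If it is thin, this fails for $m=0$, suitable rewards, and all small discount factors (Theorem 2.2). No state is thin in a model with at least two states and positive transition probabilities. Thus an arbitrarily small perturbation of such a model's transition probabilities is enough to exclude Cantor sets, whatever the transition probabilities were before. Theorems 2.4 and 2.5 give the algorithmic consequences.

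Two ideas in the proof come from earlier work. Kakeya (1914) observed that sufficiently many small terms of a series fill the gaps left by a large term. Sorin (1986) assigned to the current period the vertex with the largest coefficient in a convex combination, as we do in Lemma 4.2. The difficulty here is that the small terms are produced by the policy, which may suppress them. Lemma 4.3 shows that enough of them survive when the initial state is not thin, provided a bounded number of earlier decisions may be revised.

Section 2 states the results. Section 3 collects lemmas on transition graphs. Sections 4 and 5 prove the two halves of the dichotomy, and Section 6 deals with computation.

## 2. Problem Formulation and Main Results.

The model has a finite state set $X$ with $n=|X|$, a finite action set $A$, and nonempty sets $A(y)\subseteq A$ of available actions. The transition probabilities are $p(z|y,a)$, the real reward functions are $r_0,\dots,r_M$, and the discount factor is $\beta\in(0,1)$. The initial state $x$ is fixed.

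Let $\delta$ be the least positive transition probability, and put $\gamma=\beta\delta$. The *successors* of $(y,a)$ form the set $S(y,a)=\{z:p(z|y,a)>0\}$. We call $y$ a *decision state* if $|A(y)|\ge2$.

A *path* of length $T$ is a sequence $h=x_0a_0\dots x_T$ with $a_t\in A(x_t)$ and $x_{t+1}\in S(x_t,a_t)$. Its prefix of length $t$ is $h_t$, and its *weight* is

$$w(h)=\beta^T\prod_{t<T}p(x_{t+1}|x_t,a_t).$$

Each step multiplies the weight by a number in $[\gamma,\beta]$. The states in $S(x_t,a_t)\setminus\{x_{t+1}\}$ are the *side successors* of step $t$. A *history* is a path that starts at $x$. Two histories are *incomparable* if neither is a prefix of the other.

A policy $\pi$ assigns to each path $h$ a distribution $\pi(\cdot|h)$ on the actions available at its last state. The set of all policies is $\Pi$. A *stationary* policy is nonrandomized and uses only the current state. We write

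$$V_i(y,\pi)=\mathbb E_y^\pi\sum_{t=0}^\infty\beta^t r_i(x_t,a_t),\qquad V=(V_0,\dots,V_M),$$

and $V(y,\Delta)=\{V(y,\pi):\pi\in\Delta\}$ for $\Delta\subseteq\Pi$. Policies with the same vector $V(x,\cdot)$ are *equivalent*.

Put $\pi[h]=\prod_{t<T}\pi(a_t|h_t)$. A history $h$ is a *node* of $\pi$ if $\pi[h]>0$, and its *mass* is $\pi[h]w(h)$. A node $h$ is *random* if $\pi(\cdot|h)$ is not concentrated on one action.

Let $\Pi_m$ be the set of policies with at most $m$ random nodes on every trajectory. Thus $\Pi_0$ consists of the nonrandomized policies. Let $\Pi_{m,N}\supseteq\Pi_m$ be defined in the same way, counting only nodes of length less than $N$. Our problem is

$$\text{maximize } V_0(x,\pi)\quad\text{over }\pi\in\Pi_m\quad\text{subject to } V_i(x,\pi)\ge c_i,\quad i=1,\dots,M. \tag{2.1}$$

A set $W\subseteq X$, possibly empty, is *closed* if every $y\in W$ has an action $a$ with $S(y,a)\subseteq W$. For a closed set $W$, put

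$$W_0=W,\qquad W_{i+1}=W_i\cup\{y:S(y,a)\subseteq W_i\text{ for some }a\in A(y)\},\qquad \overline W=W_n.$$

The set $\overline W$ is the attractor of $W$, as in games on graphs (Zielonka 1998). From it the controller can surely enter $W$ within $n$ steps. Define

$$b_0(y)=\mathbf 1\{y\notin\overline W\},\qquad b_{t+1}(y)=\min_{a\in A(y)}\sum_{z\in S(y,a)}b_t(z). \tag{2.2}$$

Then $b_t(y)$ is the least number, over nonrandomized policies, of possible paths of length $t$ from $y$ that end outside $\overline W$. It is nondecreasing in $t$ (Lemma 3.1). Its limit $b(y)\le\infty$ is the *width* of $y$ relative to $W$.

**Definition 2.1.** The initial state $x$ is *thin* if there are a closed set $W$, a history $x_0a_0\dots x_l$, and an index $k<l$ such that:

(a) $x_l=x_k$, and $x_k,\dots,x_{l-1}$ are distinct states outside $W$;

(b) some path, possibly of length zero, leads from $x_k$ to a decision state and lies wholly outside $W$;

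(c) the side successors of the steps $t<k$ have finite width, and those of the steps $k\le t<l$ have width zero.

Informally, the controller can keep one trajectory circling within reach of a decision, while only boundedly many trajectories remain outside $W$. The definition does not involve the rewards, the discount factor, or the sizes of the positive probabilities.

**Theorem 2.2.** *Fix the finite sets of states and actions, the transition probabilities, and the initial state $x$.*

(i) *Suppose $x$ is not thin. For every $\beta\in(0,1)$, $M$, and $m$ there is an $N$, given by (4.2)–(4.3), such that for all rewards*
$$V(x,\Pi_m)=V(x,\Pi_{m,N}).$$
*This set is a finite union of polytopes.*

(ii) *Suppose $x$ is thin, and let the reward functions be the indicators of the state-action pairs. For all sufficiently small $\beta>0$, the set $V(x,\Pi_0)$ is not a finite union of convex sets.*

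Part (i) complements the theorem of Feinberg and Shwartz. Their theorem confines the randomization of an optimal policy to an initial period. Part (i) with $m=0$ says that if randomization can be postponed beyond epoch $N$, it can be avoided altogether.

**Corollary 2.3.** *Suppose that every stationary policy defines an irreducible chain, and that no cycle consists only of transitions with probability one. Then no initial state is thin. This applies if $n\ge2$ and all transition probabilities are positive.*

**Proof.** The only closed sets are $X$ and $\emptyset$, and (a) excludes $X$. Relative to $\emptyset$ all widths are positive. Hence the cycle in (c) would have no side successors. ∎

**Theorem 2.4.** *It is decidable whether $x$ is thin. If it is not thin and the data are rational, finite algorithms do the following.*

(i) *Decide whether (2.1) is feasible. If it is, compute its optimal value, which is rational, and a program that returns the decision of one optimal policy at any given history.*

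(ii) *If the problem over $\Pi$ is feasible, compute the least $m$ for which $\Pi_m$ contains a policy that is optimal over $\Pi$.*

**Theorem 2.5.** *Consider models with rational data, $n\ge2$, and all transition probabilities positive, with $\lceil1/\gamma\rceil$ given in unary. Deciding whether a nonrandomized policy satisfies $V_i(x,\pi)\ge c_i$ for $i=0,\dots,M$ is NP-complete. It is NP-hard already for $M=1$ and any fixed rational $\beta\in(0,1)$.*

**Example 2.6.** Take the model in Example 2.2 of Feinberg and Shwartz (1996), but with $\beta=1/3$. It has one state and two actions, with reward vectors $(1,0)$ and $(0,1)$. The state is thin. The nonrandomized values of $V_1$ are the subsums of $\sum_{t\ge0}3^{-t}$, which form a Cantor set.

Now split the state into two copies, with all transition probabilities equal to $1/2$. At epoch $t$ a nonrandomized policy has $2^t$ nodes of weight $6^{-t}$. For $t\ge1$ this weight is at most the total weight $3^{-t}/2$ of all later nodes. By Kakeya's argument, the values of $V_1$ form the set $[0,\frac12]\cup[1,\frac32]$. Randomization is still useful: for $c_1=3/4$ the optimal value is $1/2$ without it and $3/4$ with it.

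Dependence on the history is essential. In the two-state model with $\beta<1/3$, nonrandomized Markov policies again give a Cantor set.

**Example 2.7.** Let $x$ have one action, with successors $x$ and $y$. Let $y$ be absorbing, with two actions. As an initial state, $y$ is thin, but $x$ is not. Indeed, only $W=\emptyset$ can satisfy (b). The cycle at $x$ has a side successor of width one, and the step from $x$ to $y$ has a side successor of infinite width.

## 3. Closed Sets and Widths.

The three lemmas of this section are auxiliary, and their proofs are in the Appendix.

**Lemma 3.1.** *Let $W$ be closed.*

(i) *At a state outside $\overline W$, every action has a successor outside $\overline W$. The sequence $b_t$ is nondecreasing, $b$ vanishes exactly on $\overline W$, and*
$$b(y)=\min_{a\in A(y)}\sum_{z\in S(y,a)}b(z). \tag{3.1}$$

(ii) *For every positive integer $K$, $\min\{b_{nK},K\}=\min\{b,K\}$.*

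(iii) *Every finite width is at most $n^n$.*

A union of closed sets is closed. So for every $C\subseteq X$ there is a largest closed set disjoint from $C$.

**Lemma 3.2.** *Let $C\neq\emptyset$, let $W$ be the largest closed set disjoint from $C$, and let $\tau=\min\{t\ge1:x_t\in C\}$. For every $y\notin\overline W$ and every policy $\pi$,*
$$\mathbb E_y^\pi\,\beta^\tau\mathbf 1\{\tau\le n\}\ge\gamma^n.$$

Call a stationary policy $\psi$ *narrow* for $W$ if

- $S(y,\psi(y))\subseteq W$ for $y\in W$;
- $S(y,\psi(y))\subseteq W_{i-1}$ for $y\in W_i\setminus W_{i-1}$, $i\ge1$;
- $\psi(y)$ attains the minimum in (3.1) for $y\notin\overline W$.

Such a policy exists for every closed $W$.

**Lemma 3.3.** *Let $\psi$ be narrow for $W$ and let $b(u)<\infty$. All states reached from $u$ under $\psi$ have finite width. The paths of $\psi$ from $u$ that end outside $W$ can be covered by finitely many sequences, in each of which every weight is at most $\beta$ times the preceding one. The sequences do not depend on $\beta$.*

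## 4. Elimination of Late Randomization.

This section proves Theorem 2.2(i). We use two standard facts about finite discounted MDPs (Kallenberg 1983; Altman 1999, Chapter 3). First, $V(y,\Pi)$ is the convex hull of the vectors of the stationary policies. Second, for an initial measure $\nu$, the occupation measures
$$Q(y,a)=\sum_{t\ge0}\beta^t\,\mathbb P_\nu^\pi(x_t=y,a_t=a)$$
are exactly the nonnegative solutions of
$$\sum_aQ(z,a)-\beta\sum_{y,a}p(z|y,a)Q(y,a)=\nu(z),\qquad z\in X. \tag{4.1}$$
Each solution is attained by the randomized stationary policy obtained by normalizing it.

**Lemma 4.1.** *For $N\ge1$, the set $V(x,\Pi_{m,N})$ is a finite union of polytopes.*

**Proof.** A *pattern* assigns a nonempty set $B(h)$ of available actions to each history of length less than $N$. We require that every trajectory using these actions meets at most $m$ histories with $|B(h)|>1$. There are finitely many patterns. A policy lies in $\Pi_{m,N}$ if and only if, for some pattern, it uses only actions from $B(h)$ at each of its nodes $h$ of length less than $N$.

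Fix a pattern. For histories $h$ of length less than $N$, introduce variables $q(h,a)\ge0$ that vanish when $a\notin B(h)$. Let $\ell(h)$ denote the last state of $h$. Impose
$$\sum_aq(x,a)=1,\qquad \sum_{a'}q(haz,a')=\beta p(z|\ell(h),a)\,q(h,a),$$
the latter whenever $haz$ has length less than $N$. Add variables $Q\ge0$ satisfying (4.1) with
$$\nu(z)=\beta\sum_{h\text{ of length }N-1}\ \sum_a p(z|\ell(h),a)\,q(h,a).$$

These conditions define a polytope. A policy that follows the pattern gives a point of it, with $q(h,a)=\pi[h]w(h)\pi(a|h)$ and $Q$ the part of its occupation measure from epoch $N$ on. Conversely, normalizing $q$ and $Q$ gives such a policy. The performance vector is linear in $(q,Q)$. ∎

**Lemma 4.2.** *Let $g,g_1,\dots,g_s$ be pairwise incomparable nodes of $\pi$ that end in the same state $y$. Suppose that the total mass of $g_1,\dots,g_s$ is at least $M+1$ times the mass of $g$. By changing only the continuations at these nodes, one obtains an equivalent policy whose continuation at $g$ is stationary.*

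**Proof.** Let $v\in V(y,\Pi)$ be the average of the performance vectors of the $s+1$ continuations, weighted by mass. Any change of these continuations that preserves $v$ preserves $V(x,\pi)$.

The share of $g$ in the total mass is some $\lambda\le1/(M+2)$. By Carathéodory's theorem, $v$ is a convex combination of $M+2$ vectors of stationary policies. One of them, say $V(y,\phi)$, has coefficient at least $\lambda$. Hence
$$v=\lambda V(y,\phi)+(1-\lambda)v'\quad\text{with } v'\in V(y,\Pi).$$
Use $\phi$ at $g$, and a randomized stationary policy with vector $v'$ at every $g_i$. ∎

We now fix the constants. Put $L_0=0$, and for $j=0,\dots,n-1$ put

$$\begin{aligned}
K_j&=\left\lceil (M+1)\,n\,|A|^m\,\gamma^{-(L_j+n+1)}\right\rceil,\\
J_j&=\min\{J\in\mathbb Z: J\ge L_j,\ \beta^J<\gamma^{nK_j+1}\},\\
L_{j+1}&=J_j+nK_j.
\end{aligned} \tag{4.2}$$

Finally, let
$$N=\min\{t\in\mathbb Z:\beta^t\le\gamma^{L_n}\}. \tag{4.3}$$

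Call a history *light* if its weight is at most $\gamma^{L_n}$. Call a policy *admissible* if every trajectory contains at most $m$ random nodes that are not light. Histories of length at least $N$ are light, so all policies in $\Pi_{m,N}$ are admissible.

**Lemma 4.3.** *Suppose $x$ is not thin. Let $\pi$ be admissible, and let $h$ have the largest weight, $\theta$, among its light random nodes. Then there are nodes $g,g_1,\dots,g_s$ satisfying the hypotheses of Lemma 4.2 such that $g$ is a prefix of $h$, $w(g)\le\gamma^{-L_n}\theta$, and $w(g_i)<\theta$ for all $i$.*

**Proof.** Write $h=x_0a_0\dots x_T$. The state $x_T$ is a decision state. Also $T\ge L_n$, because $\gamma^T\le\theta\le\gamma^{L_n}$.

*Choice of a scale.* The sets $C_j=\{x_{T-L_j},\dots,x_T\}$, $j=0,\dots,n$, are nonempty and nested. So $C_j=C_{j+1}$ for some $j<n$. Write $C,L,K,J$ for $C_j,L_j,K_j,J_j$. Let $W$ be the largest closed set disjoint from $C$. Then $x_t\notin W$ for $T-J-nK\le t\le T$.

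*Side branches.* Consider the nodes $h_ta_tz$, where $t<T-J$ and $z$ is a side successor of step $t$. Call them *side nodes*. They are pairwise incomparable, and incomparable with $h_{T-J}$. We claim that
$$\sum_{\text{side nodes }h_ta_tz}\min\{b(z),K\}\ge K. \tag{4.4}$$

This is clear if one of these widths is infinite. Suppose all are finite. Divide the steps $T-J-nK\le t<T-J$ into $K$ blocks of $n$ consecutive steps. Each block contains a simple cycle. This cycle lies outside $W$, and the remainder of $h$ joins it to $x_T$ outside $W$. If all its side successors had width zero, $x$ would be thin. So each block contributes at least one to the sum, which proves (4.4).

*Many nodes of weight close to $\theta$.* From each side node, continue for $nK$ steps, always taking one action of largest probability under $\pi$ and including all its successors. By (4.4) and Lemma 3.1(ii), at least $K$ of the resulting nodes end outside $\overline W$. They are pairwise incomparable. Since $w(h_t)\ge\beta^{-J}\theta$ for $t<T-J$, each has weight at least
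$$\gamma^{nK+1}\beta^{-J}\theta>\theta.$$

Extend $K$ of these nodes further, again with actions of largest probability. By Lemma 3.1(i) we can always choose a successor outside $\overline W$. Stop when the weight is first at most $\theta$. This gives pairwise incomparable nodes $f_1,\dots,f_K$ that end outside $\overline W$ and satisfy
$$\gamma\theta<w(f_i)\le\theta.$$

Every proper prefix of $f_i$ has weight greater than $\theta$. By the choice of $\theta$, a random one is not light, so at most $m$ of them are random. A side node has $\pi[h_ta_tz]=\pi[h_{t+1}]\ge\pi[h_{T-J}]$. Therefore
$$\pi[f_i]\ge|A|^{-m}\pi[h_{T-J}].$$

*Return to $C$.* For each $i$, take the nodes of $\pi$ at which $C$ is visited for the first time strictly after $f_i$, within $n$ steps. All these nodes are pairwise incomparable and have weight less than $\theta$. By Lemma 3.2 and (4.2), their total mass is at least
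$$K\gamma^{n+1}|A|^{-m}\theta\,\pi[h_{T-J}]\ \ge\ (M+1)\,n\,\gamma^{-L}\theta\,\pi[h_{T-J}].$$
For some $y\in C$, those that end in $y$ carry at least $1/n$ of this mass. Let them be $g_1,\dots,g_s$.

Since $C=C_j$, some prefix $g$ of $h$ of length at least $T-L$ ends in $y$. It satisfies $w(g)\le\gamma^{-L}\theta$. Since $J\ge L$, it extends $h_{T-J}$. Hence $\pi[g]\le\pi[h_{T-J}]$, and $g$ is incomparable with every $g_i$. The mass condition of Lemma 4.2 follows. ∎

**Proof of Theorem 2.2(i).** Let $\pi^0\in\Pi_{m,N}$. Only finitely many histories have weight above any positive number. So we can list the light histories as $h^1,h^2,\dots$ in order of nonincreasing weight. We construct admissible policies $\pi^i$, equivalent to $\pi^0$, such that none of $h^1,\dots,h^i$ is a random node of $\pi^i$.

If $h^i$ is not a random node of $\pi^{i-1}$, put $\pi^i=\pi^{i-1}$. Otherwise $h^i$ is a light random node of largest weight, and we obtain $\pi^i$ from Lemmas 4.3 and 4.2.

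After this change, no node extending $g$ is random. All histories extending one of the other changed nodes have weight less than $w(h^i)$. So every random node of $\pi^i$ of weight at least $w(h^i)$ is a random node of $\pi^{i-1}$ different from $h^i$. This preserves admissibility and completes the induction.

Step $i$ changes decisions only at histories of weight at most $\gamma^{-L_n}w(h^i)$, and this bound tends to zero. Hence the decision at each history is eventually constant. Let $\pi$ be the limiting policy.

For every $T$, the policies $\pi$ and $\pi^i$ agree up to epoch $T$ when $i$ is large. The rewards are bounded, so $V(x,\pi)=V(x,\pi^0)$. The same agreement shows that $\pi$ is admissible and has no light random nodes. Thus $\pi\in\Pi_m$.

We have proved $V(x,\Pi_{m,N})\subseteq V(x,\Pi_m)$. The reverse inclusion is immediate, and Lemma 4.1 completes the proof. ∎

## 5. Thin Initial States.

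This section proves Theorem 2.2(ii). Let $W$, $x_0a_0\dots x_l$, and $k$ be as in Definition 2.1. We call the first $k$ steps the *stem* and the remaining steps the *cycle*. All policies in this section are nonrandomized, and policies with the same nodes are identified. With indicator rewards, $V(x,\pi)$ is the occupation measure $Q^\pi$.

The side successors of the cycle lie in $\overline W$. So if a state of the cycle lies in $\overline W$, its predecessor on the cycle does too. The cycle therefore lies either wholly inside or wholly outside $\overline W$.

Induction in (2.2) gives $b\le1$ on the cycle. If the cycle is outside $\overline W$, then $b=1$ on it, and its actions attain the minimum in (3.1). Fix a narrow policy $\psi$, chosen in this case to use the actions of the cycle.

Let $\sigma$ use $a_t$ at the history $x_0a_0\dots x_t$ for $t<k$, and follow $\psi$ at all other histories. By Lemma 3.3, all states that $\sigma$ can occupy at epoch $k$ have finite width.

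Let $\Sigma$ be the set of policies with the same state-action probabilities as $\sigma$ at all epochs $t<k$. These policies have a common state distribution at epoch $k$.

We shall choose a set $G$ of *marked* pairs $(y,a)$ with $a\ne\psi(y)$. Let $\Delta$ consist of the policies in $\Sigma$ that use only $\psi$ and marked pairs from epoch $k$ on. Put
$$f(\pi)=\sum_{t\ge k}\beta^t\,\mathbb P_x^\pi\big((x_t,a_t)\in G\big),\qquad F=\{f(\pi):\pi\in\Delta\}.$$

**Lemma 5.1.** *For all sufficiently small $\beta$, if $V(x,\Pi_0)$ is a finite union of convex sets, then $F$ is a finite union of intervals.*

**Proof.** The state-action probabilities of nonrandomized policies at epochs $t<k$ take finitely many values. Choose $\eta>0$ not exceeding any nonzero difference between these values. Let $2\beta/(1-\beta)<\eta$.

If $\pi\in\Sigma$, then
$$\|Q^\pi-Q^\sigma\|_\infty\le\frac{\beta^k}{1-\beta}. \tag{5.1}$$
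If the probabilities of $\pi$ and $\sigma$ first differ at an epoch $t<k$, then
$$\|Q^\pi-Q^\sigma\|_\infty\ge\beta^t\Big(\eta-\frac\beta{1-\beta}\Big)>\frac{\beta^k}{1-\beta}.$$
So (5.1) characterizes $\Sigma$.

On $\Sigma$, the contribution of the first $k$ epochs to $Q^\pi$ is a constant vector $Q'$. A policy in $\Sigma$ belongs to $\Delta$ if and only if $Q^\pi(y,a)=Q'(y,a)$ for all unmarked pairs with $a\ne\psi(y)$. Also $f(\pi)=\sum_{(y,a)\in G}(Q^\pi-Q')(y,a)$. Thus $F$ is an affine image of the intersection of $V(x,\Pi_0)$ with a convex set. ∎

**Lemma 5.2.** *Suppose infinitely many nodes of $\sigma$ end in one decision state $y\notin W$. Mark one pair $(y,a)$ with $a\ne\psi(y)$. For all sufficiently small $\beta$, the set $F$ is not a finite union of intervals.*

**Proof.** Finitely many policies in $\Sigma$ follow $\psi$ from epoch $k$ on. Let $\Omega$ be the set of all their nodes that have length at least $k$ and end in $y$. This set is infinite. By Lemma 3.3, it is covered by $R$ sequences in which successive weights decrease by a factor of at most $\beta$, where $R$ does not depend on $\beta$.

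For each $g\in\Omega$, some policy in $\Delta$ uses the marked pair, from epoch $k$ on, only at $g$. Hence $w(g)\in F$.

List the distinct weights of $\Omega$ in decreasing order. Among any $R+1$ consecutive ones, two come from the same sequence. So there are infinitely many consecutive pairs $s>s'$ with $s'\le\beta^{1/R}s$.

Fix such a pair, and let $\pi\in\Delta$. The nodes at which $\pi$ uses the marked pair for the first time from epoch $k$ on belong to $\Omega$. If one of them has weight at least $s$, then $f(\pi)\ge s$. Otherwise their total weight is at most $Rs'/(1-\beta)$, and
$$f(\pi)\le\frac{Rs'}{(1-\beta)^2}\le\frac{R\beta^{1/R}}{(1-\beta)^2}\,s\le\frac s2$$
for small $\beta$. So for infinitely many $s$, the set $F$ contains $s$ and misses $(s/2,s)$. ∎

**Lemma 5.3.** *Suppose only finitely many nodes of $\sigma$ end in decision states outside $W$. Mark the pairs $(x_t,a_t)$ of the cycle with $a_t\ne\psi(x_t)$. For every $\beta\in(0,1)$, the set $F$ has infinitely many isolated points.*

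**Proof.** We first show that the cycle lies in $\overline W$. Otherwise $\sigma$ has a trajectory that goes round the cycle forever. Cut the path in Definition 2.1(b) at its first decision state. Its earlier states have only one action, so $\psi$ can follow it. Each lap then gives a node that ends in a decision state outside $W$, contrary to the assumption.

From $\overline W$, the policy $\psi$ enters $W$ within $n$ steps. It therefore cannot follow the whole cycle, and $G\neq\emptyset$. Call the states of the marked pairs *marked states*. They are decision states outside $W$.

Give $\Delta$ the topology of agreement up to finite epochs. Then $\Delta$ is compact and $f$ is continuous. Let $\Delta_\infty$ consist of the policies that use marked pairs at infinitely many nodes. It is nonempty: follow the stem and then the cycle forever along one trajectory, and use $\psi$ elsewhere.

Let $\pi\in\Delta\setminus\Delta_\infty$. Each of its nodes of length at least $k$ is reached under $\psi$ either from a node of length $k$ or from a node that immediately follows a use of a marked pair. There are finitely many such starting nodes. From each of them, $\psi$ has only finitely many paths that end in marked states. For the first kind this follows from the assumption, since $\pi$ and $\sigma$ occupy the same states at epoch $k$. For the second kind it holds because the successors of marked pairs lie in $\overline W$.

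So only finitely many nodes of $\pi$ end in marked states. Beyond them, membership in $\Delta$ forces the use of $\psi$. Hence $\pi$ is an isolated point of $\Delta$.

It follows that $\Delta_\infty$ is compact. Let $\pi^*$ minimize $f$ on it, and put $f^*=f(\pi^*)$. For $c<f^*$, the set $\{\pi\in\Delta:f(\pi)\le c\}$ is compact and consists of isolated points, so it is finite. Thus every point of $F$ below $f^*$ is isolated.

There are infinitely many such points. Switching from $\pi^*$ to $\psi$ at an epoch $T\ge k$ gives a value strictly below $f^*$, and these values tend to $f^*$. ∎

**Proof of Theorem 2.2(ii).** Since $X$ is finite, one of Lemmas 5.2 and 5.3 applies, and which one does not depend on $\beta$. In either case $F$ is not a finite union of intervals for small $\beta$. Apply Lemma 5.1. ∎

## 6. Computation of Optimal Policies.

Let the data be rational. The following algorithm solves (2.1) when $x$ is not thin.

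**Step 1.** For each closed set $W$, compute the widths from Lemma 3.1(ii) and (iii), with $K=n^n+1$. Test Definition 2.1. Loops can be deleted from the stem, so it suffices to consider $l\le2n$. Stop if $x$ is thin.

**Step 2.** Compute $N$ from (4.2)–(4.3). For each pattern, maximize $V_0$ over the polytope in the proof of Lemma 4.1, subject to $V_i\ge c_i$ for $i=1,\dots,M$. If all these linear programs are infeasible, so is (2.1). Otherwise take a rational solution with the largest value, and let $\pi^0$ be its policy.

**Step 3.** To find the decision at a history $g$, start from $\pi^0$ and carry out the construction in the proof of Theorem 2.2(i), with a fixed rule for all choices. Stop after the finitely many steps $i$ with $w(h^i)\ge\gamma^{L_n}w(g)$, and return the current decision at $g$.

**Proof of Theorem 2.4.** Step 1 decides thinness. By Theorem 2.2(i), Step 2 decides feasibility and finds the optimal value.

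Each policy met in Step 3 has a finite rational description. It consists of decisions up to some epoch and a randomized stationary continuation after each history of that length. The nodes of Lemma 4.3 can be found by a finite search, and the change in Lemma 4.2 requires only linear programming. Later steps do not alter the decision at $g$. This proves (i).

By Theorem 2.1(ii) of Feinberg and Shwartz (1996), a feasible problem over $\Pi$ has an optimal randomized Markov policy that randomizes at no more than $M$ state-time pairs. This policy lies in $\Pi_M$. So (ii) follows by solving (2.1) for $m=0,\dots,M$. ∎

**Remark 6.1.** The bound (4.3) is an iterated exponential, and we do not claim that it is close to the best possible. For positive transition probabilities and $m=0$, the next lemma gives a much smaller description. Its trees are grown from the heaviest nodes, as in the codes of Tunstall (1967).

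A *greedy tree* is a finite nonempty set $H$ of histories, with one action assigned to each, that has two properties. First, every member other than $x$ is a one-step extension of a member by its assigned action. Second, every such extension that is not in $H$, called a *leaf*, has weight at most $\min_{h\in H}w(h)$.

**Lemma 6.2.** *Let $n\ge2$, let all transition probabilities be positive, and put $K=\lceil(M+1)/\gamma^2\rceil$. Then $V(x,\Pi_0)$ is the set of performance vectors of all policies that follow some greedy tree with $K$ members.*

**Proof.** The $K$ heaviest nodes of a nonrandomized policy form a greedy tree.

Conversely, let $\pi$ follow such a tree $H$. Let $h$ be a random node of largest weight $\theta$, and let $y$ be its last state. Enlarge $H$ by all nodes of weight greater than $\theta$. The enlarged tree contains no random nodes, and all its members have weight at least $\theta$.

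Each member has $n\ge2$ one-step extensions, so the enlarged tree has at least $K+1$ leaves. Their masses equal their weights and lie in $[\gamma\theta,\theta]$. One of them is $h$. The nodes that extend the other leaves by one step and end in $y$ have weight less than $\theta$. Their total mass is at least $K\gamma^2\theta\ge(M+1)\theta$.

Apply Lemma 4.2 with $g=h$. The new policy still follows $H$. Repeating this in order of nonincreasing weight, as in the proof of Theorem 2.2(i), gives an equivalent nonrandomized policy in the limit. ∎

**Proof of Theorem 2.5.** A greedy tree with $K$ members has polynomial size. Given the tree, whether some continuation meets the inequalities is a linear feasibility problem of the form (4.1), with $\nu$ given by the weights of the leaves. By Lemma 6.2 the problem is in NP.

For hardness, take nonnegative integers $z_1,\dots,z_s$ with sum $Z\ge1$, a target $0\le U\le Z$, and an integer $k$. It is NP-hard to decide whether exactly $k$ of the integers sum to $U$. This follows from Subset Sum (Garey and Johnson 1979) by padding with zeros.

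Use the states $x,0,1,\dots,s$. Each of $1,\dots,s$ has two actions, *take* and *pass*, and the other two states have one action. Transitions do not depend on actions. Put $\delta=(1-\beta)/(8s^2)$.

- From $x$, move to each of $1,\dots,s$ with probability $1/(2s)$, to $x$ with probability $\delta$, and otherwise to $0$.
- From any other state, move to each of $x,1,\dots,s$ with probability $\delta$, and otherwise to $0$.

All probabilities are at least $\delta$, so $1/\gamma$ is polynomial in $s$ for fixed $\beta$.

For $i=1,\dots,s$, exactly one node of length one ends in $i$, and its weight is $\alpha=\beta/(2s)$. At each later epoch, the probability of state $i$ is at most $2\delta$ and does not depend on $i$. So the later nodes ending in $i$ have total mass $\rho\alpha$, where $s\rho\le\beta/2<1/2$.

For a nonrandomized policy, it follows that
$$q_i:=Q(i,\textit{take})/\alpha\in[0,\rho]\cup[1,1+\rho].$$
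Every vector in $\{\rho,1+\rho\}^s$ is attained. With $\varepsilon=1/(12Z)$, put
$$D=\sum_iq_i-k-s\rho,\qquad E=\varepsilon\Big(\sum_iz_iq_i-U-\rho Z\Big).$$
Choose $r_0,r_1,c_0,c_1$ so that the two inequalities read $D+3E\le0$ and $D+2E\ge0$.

A solution of the subset problem gives a policy with $D=E=0$. Conversely, the two inequalities imply $E\le0$. Since $E\ge-2\varepsilon Z$, they also give
$$0\le-2E\le D\le-3E\le\tfrac12.$$
Hence $k+s\rho\le\sum_iq_i<k+1$. If exactly $j$ of the $q_i$ are at least one, their sum over all $i$ lies in $[j,j+s\rho]$. Therefore $j=k$, every $q_i$ equals $\rho$ or $1+\rho$, and $D=0$. Then $E=0$, so the $k$ selected integers sum to $U$. ∎

**Remark 6.3.** We do not solve (2.1) for thin initial states, a case that includes the target discounted-sum problem. The restriction to small $\beta$ in Theorem 2.2(ii) cannot be dropped. In the one-state model of Example 2.6, the nonrandomized performance set is a segment when $\beta\ge1/2$.

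## APPENDIX

**Proof of Lemma 3.1.** (i) The sets $W_i$ stop growing by $i=n$. So no action at a state outside $\overline W$ has all its successors in $\overline W$. This gives $b_1\ge b_0$, and monotonicity follows by induction. The set $\overline W$ is closed, so $b_t=0$ on it, while $b_t\ge1$ elsewhere. Passing to the limit in (2.2) gives (3.1).

(ii) By (2.2), the vector $\min\{b_{t+1},K\}$ is a fixed function of $\min\{b_t,K\}$. These integer vectors are nondecreasing, and their coordinates sum to at most $nK$. Once two consecutive vectors agree, all later ones do. So the sequence is constant from $t=nK$ on.

(iii) Let $1<b(y)<\infty$. Starting at $y$, follow minimizing actions in (3.1) as long as exactly one successor lies outside $\overline W$, and move to that successor. The width is constant along this path. If the path were infinite, induction in (2.2) would give $b(y)\le1$.

So the path reaches a state whose minimizing action has at least two successors of positive width. Thus $b(y)$ is a sum of at most $n$ smaller widths. Consequently the least finite positive width, if there is one, is $1$, and each further value is at most $n$ times the preceding one. There are at most $n$ distinct values. ∎

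**Proof of Lemma 3.2.** Put $R_0=C$. Obtain $R_{i+1}$ from $R_i$ by adding the states at which every action has a successor in $R_i$. Then $R_{n-1}=R_n$. The complement of $R_{n-1}$ is closed and disjoint from $C$, so it lies in $W$.

From $y\notin\overline W$, every action leads with probability at least $\delta$ to a state outside $\overline W$, and hence into $R_{n-1}$. From $R_i\setminus R_{i-1}$ with $i\ge1$, every action leads into $R_{i-1}$ with probability at least $\delta$. Therefore $\mathbb P_y^\pi(\tau\le n)\ge\delta^n$, and the lemma follows. ∎

**Proof of Lemma 3.3.** For every state $y$ we have $b(y)=\sum_{z\in S(y,\psi(y))}b(z)$. So for each $t$, the widths of the last states of the paths of $\psi$ of length $t$ from $u$ sum to $b(u)$. All these widths are therefore finite, and at most $b(u)$ of the paths end outside $\overline W$.

The policy $\psi$ never leaves $\overline W$. Together with Lemma 3.1(i), this shows that the paths ending outside $\overline W$ form a tree without terminal nodes, possibly empty. This tree has at most $b(u)$ nodes at each level, so it is a union of at most $b(u)$ infinite branches.

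From $\overline W$, the policy $\psi$ enters $W$ within $n$ steps and stays there. So a path of length at least $n$ that ends outside $W$ consists of a prefix of one of these branches followed by a path of length $n$.

Group such paths by the branch and by their last $n$ steps. There are finitely many groups. In each group, ordered by length, every weight is at most $\beta$ times the preceding one. Each of the finitely many shorter paths forms a sequence by itself. The grouping does not involve $\beta$. ∎
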